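# Infinitely Many Breakpoints and Uncomputable Optimal Policies in Markov Decision Processes with a Deadline and a Battery

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that faces a deadline and exponentially distributed action durations has an optimal policy with finitely many breakpoints. The algorithm CPH of Marecki, Koenig and Tambe plans for such agents analytically, and its authors suggest extending it to several resources. We show that no such extension can be exact. We add a battery that each action drains at one of two constant rates, which may be any two distinct non-negative rationals. For any two disjoint recursively enumerable sets, we construct a finite Markov decision process (MDP) with rational probabilities whose optimal action, along a convergent sequence of deadlines, encodes both sets. Consequently, there is an MDP in which every optimal policy has infinitely many breakpoints in a bounded time interval. There is also a single MDP for which no algorithm can find an optimal action from the deadline and the battery level. The examples need cycles: with two rates, acyclic MDPs and all iterates of value iteration have finitely many decision regions. Approximate planning remains possible.

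## 1 Introduction

A planetary rover must complete its work before it runs out of time or energy, and it knows neither consumption in advance [Bresina *et al.*, 2002]. When time is the only resource and durations are exponential, the structure of optimal plans is well understood. Finite continuous-time MDPs with a finite horizon have optimal policies that switch actions finitely often [Miller, 1968]. For reaching a goal by a deadline, this remains true if actions cannot be interrupted [Rabe and Schewe, 2011]. Algorithms exploit this structure by storing value functions as lists of formulas separated by breakpoints. CPH [Marecki *et al.*, 2007] does so with piecewise gamma functions, and Fearnley *et al.* [2011] do so with piecewise polynomials. Even the exact time-bounded reachability problem is decidable if Schanuel's conjecture holds [Majumdar *et al.*, 2020]. That decision procedure enumerates the finitely many breakpoints.

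Marecki *et al.* leave the case of more than one resource to future work. A standard way to add a resource is to let each action consume it at a constant rate while the action runs [Baier *et al.*, 2008]. For this model, Fu [2014] proves that deterministic optimal policies exist and that the optimal value can be approximated. To our knowledge, it was not known whether optimal policies retain a finite structure or can be computed.

We show that both properties fail once there are two different consumption rates. The reason is geometric. Two rates give two directions in the plane of resource levels, and differences of value functions propagate along these directions like beams of light. A choice between actions can turn a beam from one direction into the other. Two curves that meet at a point can therefore reflect a beam infinitely often within a bounded region. We use the resulting beams as the memory of a counter machine.

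Several ingredients have precedents. Computing with reflected rays goes back to Reif *et al.* [1994], and fitting infinitely many steps into a bounded region to Asarin and Maler [1998]. Counters are encoded by prime exponents as in [Minsky, 1967; Conway, 1972]. Majumdar *et al.* [2020] simulate linear dynamical systems with continuous-time MDPs, and writing piecewise linear maps as differences of maxima is standard for neural networks [Zhang *et al.*, 2018]. Undecidability is also known for stochastic timed games [Bouyer and Forejt, 2009], whose rules test and reset clocks. Our MDPs have no tests, resets or opponent, and their probabilities and rewards do not depend on the resource levels. The mirrors have to arise from optimization alone.

## 2 The Planning Problem

Fix rational **drain rates** $0\le\rho_0<\rho_1$. For example, a rover might draw one unit of power while it waits and two while it drives. An MDP has a finite set of states $S$ and finite sets of actions $A(s)$. Each action has a **type** $i\in\{0,1\}$ and rational outcome probabilities $P(s'|s,a)$.

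An agent in state $s$ with time-to-deadline $t\ge0$ and battery level $b\ge0$ chooses an action $a\in A(s)$, say of type $i$. The action cannot be interrupted, and its duration $\tau$ has the exponential distribution $E(1)$. If $\tau\ge t$ or $\rho_i\tau>b$, execution stops. Otherwise the agent moves to state $s'$ with probability $P(s'|s,a)$ and continues with resource levels $(t-\tau,\ b-\rho_i\tau)$.

Two states, *goal* and *fail*, have no actions. Entering *goal* earns reward 1, and there are no other rewards. The agent thus maximizes the probability of reaching *goal* before either resource is exhausted. Without the battery, this is a special case of the problem that CPH solves. The same is true if all actions have the same rate $\rho$, since then only $\min(t,b/\rho)$ matters.

A policy maps each triple $(s,t,b)$ to an action. It is optimal if it maximizes the expected reward from every triple. Its **breakpoints** for given $s$ and $b$ are the times-to-deadline at which its action changes.

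## 3 General Approach

With the convention $b/0=\infty$, define the convolutions

$$(K_if)(t,b):=\int_0^{\min(t,\,b/\rho_i)}e^{-\tau}f(t-\tau,\ b-\rho_i\tau)\,d\tau .$$

The optimal values satisfy $V^*(\mathit{goal})=V^*(\mathit{fail})=0$ and, for all other states and actions $a$ of type $i$,

$$Q^*(s,a)=K_i\Big(P(\mathit{goal}|s,a)+\sum_{s'}P(s'|s,a)V^*(s')\Big),\qquad V^*(s)=\max_{a\in A(s)}Q^*(s,a).\tag{1}$$

For $t\le\Delta$, the Bellman update is a contraction with factor $1-e^{-\Delta}$ in the supremum norm. The iterates $V^n$ and $Q^n$ of value iteration, started from $V^0=0$, therefore converge uniformly at a known rate. Integrals and maxima preserve continuity and computability [Weihrauch, 2000]. Hence $Q^*$ is continuous and can be computed to any accuracy.

It follows that the rational points at which one action is strictly better than another form a recursively enumerable set. Our main theorem says that, along a suitable sequence of points, nothing else restricts the optimal action.

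**Theorem 1.** *Let $0\le\rho_0<\rho_1$ be rational, and let $U_+$ and $U_-$ be disjoint recursively enumerable sets of positive integers. One can construct an MDP with a state $s_0$ that has exactly two actions, $a_+$ and $a_-$, with the following property. Let $G:=Q^*(s_0,a_+)-Q^*(s_0,a_-)$. For every $b\ge2(\rho_0+\rho_1)$ and $k\ge1$, let*

$$t_k:=\frac b{\rho_1}+\Big(1-\frac{\rho_0}{\rho_1}\Big)(1+2^{-k}).$$

*Then $G(t_k,b)$ is positive if $k\in U_+$, negative if $k\in U_-$, and zero otherwise. Moreover, $G(\cdot,b)$ vanishes on a non-empty open interval between $t_{k+1}$ and $t_k$.*

We work in the coordinates $(x,y)$ defined by

$$t=x+y,\qquad b=\rho_0x+\rho_1y.$$

An action of type 0 lowers only $x$, and an action of type 1 lowers only $y$. Write $z_+:=\max(z,0)$. Neither resource is exhausted inside the quadrant $x,y>0$, and an agent that leaves the quadrant never returns. Thus every continuous function $F$ that vanishes outside the quadrant satisfies

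$$K_i(e^{-t}F)=e^{-t}I_iF,\tag{2}$$

where

$$I_0F(x,y):=\int_0^{x_+}F(x',y)\,dx',\qquad I_1F(x,y):=\int_0^{y_+}F(x,y')\,dy'.$$

The functions $I_0F$ and $I_1F$ again vanish outside the quadrant.

The construction has three steps. First, we show that MDPs solve a class of recursive equations for subsets of the plane. Second, we use such equations to create infinitely many separate spots that converge to one point. Third, we run a counter machine on the spots.

## 4 The Construction: Step 1

A **signal** is an expression $r+\sum_s r_sV^*(s)$ with rational coefficients of arbitrary signs. It defines a bounded continuous function of $(t,b)$. A signal may mention states whose actions are still to be specified, which is how we create cycles.

**Lemma 1.** *Let $h_1,\dots,h_m$ be signals and $i$ a type. For every sufficiently small rational $c>0$, there are a signal $h_0$ and actions of type $i$ whose values are $K_i(h_0+ch_j)$ for $j=1,\dots,m$. How small $c$ must be depends only on the coefficients of the signals.*

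*Proof.* Choose a signal $h$ such that all coefficients of all $h+h_j$ are non-negative. Let $c$ be so small that the coefficients of each $c(h+h_j)$, including the constant, sum to at most 1. The $j$th action leads to each state $s$ with probability equal to the coefficient of $V^*(s)$ in $c(h+h_j)$. It leads to *goal* with probability equal to the constant, and to *fail* otherwise. Equation (1) gives the claim with $h_0:=ch$. ∎

We use the lemma in two ways. First, apply it to the signals $h$ and $0$, and give one of the two actions to each of two new states. Their values differ by $cK_ih$. Thus $K_ih$ is a signal of the enlarged MDP.

Second, apply it to $0,-h_1,\dots,-h_m$. Give all $m+1$ actions to a state $s^+$ and the last $m$ to a state $s^-$. The common term $K_ih_0$ cancels, and $\max(0,z)-z=(-z)_+$. Hence

$$V^*(s^+)-V^*(s^-)=c\,\big(\min_jK_ih_j\big)_+ .\tag{3}$$

We call this pair of states a **gate** of type $i$ with inputs $h_1,\dots,h_m$.

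**Lemma 2.** *For every polynomial $p(x,y)$ with rational coefficients and every type $i$, one can construct an MDP with a signal $h$ such that $K_ih=e^{-t}x_+^2y_+^2\,p(x,y)$.*

*Proof.* Starting from the constant signal 1, we can build the signal

$$g:=(K_0-K_1)\big(\rho_1K_1(1-K_0)-\rho_0K_0(1-K_1)\big)\,1 .$$

Take Laplace transforms in $(t,b)$, with variables $(\alpha,\beta)$. The constant 1 has transform $1/(\alpha\beta)$, and $K_i$ multiplies transforms by $k_i:=1/(1+\alpha+\rho_i\beta)$. We have

$$k_0-k_1=(\rho_1-\rho_0)\beta k_0k_1,\qquad \rho_1k_1(1-k_0)-\rho_0k_0(1-k_1)=(\rho_1-\rho_0)\alpha k_0k_1 .$$

Thus $g$ has transform $(\rho_1-\rho_0)^2k_0^2k_1^2$. The change of variables to $(x,y)$ has Jacobian $\rho_1-\rho_0$, so $e^{-t}x_+y_+$ has transform $(\rho_1-\rho_0)k_0^2k_1^2$. Both functions are bounded and continuous, and therefore $g=(\rho_1-\rho_0)e^{-t}x_+y_+$.

By Equation (2), repeated use of $K_0$ and $K_1$ now yields $e^{-t}x_+^jy_+^l$ as a signal for all $j,l\ge1$. Let $h$ be $e^{-t}$ times the partial derivative of $x_+^2y_+^2p$, taken in $x$ if $i=0$ and in $y$ if $i=1$. This is a rational combination of those signals, and Equation (2) gives the claim. ∎

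From now on we keep track only of where signals are positive. The two **shadows** of a set $Z$ in the plane are

$$\mathrm{Right}(Z):=\{(x,y):(x',y)\in Z\text{ for some }x'<x\},$$
$$\mathrm{Up}(Z):=\{(x,y):(x,y')\in Z\text{ for some }y'<y\}.$$

If $F\ge0$ is continuous and vanishes outside the quadrant, then

$$\{I_0F>0\}=\mathrm{Right}(\{F>0\}),\qquad\{I_1F>0\}=\mathrm{Up}(\{F>0\}).\tag{4}$$

Let $\Sigma$ be the open square $0<x,y<2$. A **shadow system** has finitely many set variables $Z_j$ and one equation for each. The equation sets $Z_j$ equal to a finite union of **terms** of the form

$$\Sigma\cap\{p_1>0\}\cap\dots\cap\{p_m>0\}\cap\sigma(Z_{j_1})\cap\dots\cap\sigma(Z_{j_l}).$$

Here $m,l\ge0$, the polynomials have rational coefficients, and $\sigma$ is either Right throughout the term or Up throughout the term. Nested shadows can be expressed with auxiliary variables.

All these operations are monotone and commute with increasing unions. The system therefore has a least solution, which is the union of its iterates started from the empty sets. The least solution consists of open sets.

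**Lemma 3.** *For every shadow system with least solution $(Z_j)$, one can construct an MDP with signals $h_j=e^{-t}F_j$ such that $F_j\ge0$ and $\{F_j>0\}=Z_j$.*

*Proof.* Add $2-x$ and $2-y$ to the polynomials of every term. Give a term type 0 if it uses Right and type 1 otherwise. Create two states $s_T^+$ and $s_T^-$ for each term $T$, and define

$$h_j:=\sum_{T\text{ in equation }j}\big(V^*(s_T^+)-V^*(s_T^-)\big).$$

Make $s_T^+,s_T^-$ a gate of the type $i$ of $T$. Its inputs are $h_{j_1},\dots,h_{j_l}$ and the signals that Lemma 2 provides for the polynomials of $T$. Use the same $c$ for all these gates, and make it smaller than the reciprocal of the number of terms. By Equation (3),

$$h_j=c\sum_{T\text{ in equation }j}\Big(\min\big(e^{-t}x_+^2y_+^2p_1,\ \dots,\ e^{-t}x_+^2y_+^2p_m,\ K_ih_{j_1},\ \dots,\ K_ih_{j_l}\big)\Big)_+ .$$

The operators $K_i$ have norm at most 1, so the right-hand side is a contraction on tuples of bounded functions. Hence $(h_j)$ is the limit of its iterates started from zero. The right-hand side is also monotone, so the iterates are non-decreasing. They are continuous and non-negative, and they vanish outside the quadrant.

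A sum of non-negative numbers is positive exactly if one of them is, and a minimum is positive exactly if all its arguments are. Induction with Equations (2) and (4) therefore shows that the $n$th iterate of $h_j$ is positive exactly on the $n$th iterate of $Z_j$. The limit of a non-decreasing sequence of non-negative functions is positive exactly where one of its members is. ∎

## 5 The Construction: Step 2

Our spots converge to the center $(1,1)$ of $\Sigma$. Let $u:=x-1$ and $v:=y-1$. Where $uv\ne0$, we use the reciprocal coordinates

$$\xi:=1/u,\qquad\eta:=1/v,$$

which satisfy $|\xi|,|\eta|>1$ in $\Sigma$. For every integer $n$ with $|n|\ge2$, define a point and a box:

$$z_n:=(1+1/n,\ 1+1/n),\qquad B_n(w):=\{(x,y)\in\Sigma:\ |\xi-n|<w,\ |\eta-n|<w\}.$$

A set $Z$ **represents** a set $N$ of such integers **with tolerance** $w$ if

$$\{z_n:n\in N\}\subseteq Z\subseteq\bigcup_{n\in N}B_n(w).$$

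Fix a rational $\delta$ with $0<\delta\le1/100$. For rational $\mu$ and $\nu$, define the **mirror**

$$M(\mu,\nu):=\{(x,y)\in\Sigma:\ |\eta-\mu\xi-\nu|<\delta/\xi^2\}.$$

Within $\Sigma$, it is given by the polynomial inequality $(u-\mu v-\nu uv)^2<\delta^2u^6v^2$, which also excludes $uv=0$. Similarly, $B_n(\delta)$ is given by $(1-nu)^2<\delta^2u^2$ and $(1-nv)^2<\delta^2v^2$. Mirrors and these boxes can thus appear in shadow systems.

Let $D:=M(1,0)$ be the diagonal mirror, and define

$$T_{\mu,\nu}(Z):=D\cap\mathrm{Right}\big(M(\mu,\nu)\cap\mathrm{Up}(Z)\big).$$

A beam rises from $Z$, turns right at $M(\mu,\nu)$, and leaves a spot on the diagonal. Two facts follow directly from the definition.

**(T1)** If $z_m\in Z$, $n=\mu m+\nu$ is an integer with $|n|\ge2$, and $1/n>1/m$, then $z_n\in T_{\mu,\nu}(Z)$. The beam turns at the point $(1+1/m,\ 1+1/n)$.

**(T2)** If a point of $T_{\mu,\nu}(Z)$ has reciprocal coordinates $(\xi',\eta)$, then some point of $Z$ has a first reciprocal coordinate $\xi$ such that

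$$|\eta-\mu\xi-\nu|<\delta/\xi^2\qquad\text{and}\qquad|\xi'-\eta|<\delta/\xi'^2 .$$

Each reflection blurs a spot. However, the mirrors narrow toward the center fast enough that the total blur stays small.

**Lemma 4.** *For all integers $n_0\ge2$ and $d\ge1$, there is a shadow system in whose least solution one variable represents $N:=\{n_0,n_0+d,n_0+2d,\dots\}$ with tolerance $7\delta$.*

*Proof.* Consider the equations

$$Z=B_{-n_0}(\delta)\cup T_{1,-d}(Z),\qquad C=T_{-1,0}(Z).$$

Since $-1/(n+d)>-1/n$, induction with (T1) shows that $z_{-n}\in Z$ for all $n\in N$.

Define $w_{n_0}:=\delta$ and $w_{n+d}:=w_n+2\delta/(n-1)^2$. Then $w_n<\delta(1+\pi^2/3)<5\delta$. We claim that $T_{1,-d}$ maps $B_{-n}(w_n)$ into $B_{-n-d}(w_{n+d})$. Take $\xi,\xi',\eta$ as in (T2), with $|\xi+n|<w_n$. Then $|\xi|>n-1$, so

$$|\eta+n+d|<w_n+\delta/(n-1)^2 .$$

Since $|\xi'-\eta|<\delta$, we also have $|\xi'|>n-1$. This improves the bound to $|\xi'-\eta|<\delta/(n-1)^2$ and proves the claim. Every iterate of $Z$ therefore lies in $\bigcup_{n\in N}B_{-n}(w_n)$, and $Z$ represents $-N$ with tolerance $5\delta$.

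Finally, (T1) shows that $z_n\in C$ for all $n\in N$. By (T2), every point of $C$ satisfies $|\eta-n|<6\delta$ and $|\xi'-n|<7\delta$ for some $n\in N$. ∎

Taking unions, we can represent the following two kinds of sets with tolerance $7\delta$:

- The set $\{2,3,\dots\}$. We call its variable $C_{\mathrm{all}}$.
- The set of integers $n\ge2$ that are not divisible by a given prime $p$. We call its variable $C_p$. It uses $d=p$ and $n_0\in\{2,\dots,p+1\}\setminus\{p\}$.

## 6 The Construction: Step 3

Beams travel only up and to the right. Among the spots with positive indices, they can therefore carry information only from larger indices to smaller ones. We accordingly encode a machine so that every instruction increases the index, and we propagate the fact that the machine halts backward along its computation.

For a fraction $\mu>1$, define

$$W(C,\mu,Z):=D\cap\mathrm{Right}(C)\cap\mathrm{Right}\big(M(1/\mu,0)\cap\mathrm{Up}(Z)\big).$$

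The intersection with $\mathrm{Right}(C)$ tests that the new index is an integer of the desired kind. It also removes the blur.

**Lemma 5.** *Let $\mu>1$ be a fraction with numerator at most $\ell$, and let $\delta=1/(100\ell)$. Let $C$ be an open set that represents $N_C\subseteq\{2,3,\dots\}$ with tolerance $7\delta$.*

*(a) If $n\in N_C$, $\mu n$ is an integer and $z_{\mu n}\in Z$, then $z_n\in W(C,\mu,Z)$.*

*(b) If $N\subseteq\{2,3,\dots\}$ and $Z\subseteq\bigcup_{m\in N}B_m(8\delta)$, then $W(C,\mu,Z)$ lies in the union of the boxes $B_n(8\delta)$ with $n\in N_C$ and $\mu n\in N$.*

*Proof.* (a) Since $1/n>1/(\mu n)$, (T1) gives $z_n\in T_{1/\mu,0}(Z)$. The set $C$ is open and contains $z_n$, so $z_n\in\mathrm{Right}(C)$.

(b) Let $(\xi',\eta)$ be the reciprocal coordinates of a point of $W(C,\mu,Z)$. The point lies in $\mathrm{Right}(C)$, so $|\eta-n|<7\delta$ for some $n\in N_C$. It lies in $D$, so it lies in $B_n(8\delta)$. By (T2), there are $\xi$ and $m\in N$ with $|\xi-m|<8\delta$ and $|\eta-\xi/\mu|<\delta$. Hence

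$$|n-m/\mu|<7\delta+\delta+8\delta/\mu<1/\ell .$$

The number $n-m/\mu$ is a fraction with denominator at most $\ell$, so it is zero. ∎

A **counter machine** has finitely many counters, which hold non-negative integers, and finitely many instructions of three kinds:

1. Halt.
2. Increment counter $j$ and go to instruction $q'$.
3. If counter $j$ is positive, decrement it and go to $q'$. Otherwise go to $q''$.

For every recursively enumerable set $U$, one can construct a counter machine that, started with $k$ in its first counter and zero in the others, halts exactly if $k\in U$ [Minsky, 1967].

*Proof of Theorem 1.* Take such machines for $U_+$ and $U_-$. Assign the $j$th prime $p_j$ to counter $j$, so that $p_1=2$. Let $\ell$ be a prime larger than all assigned primes, and let $\delta:=1/(100\ell)$.

An integer $n\ge2$ encodes the counter values in which counter $j$ equals the exponent of $p_j$ in $n$. Multiplying $n$ by $\ell$ does not change these values. For each instruction $q$, let $N_q$ be the set of $n\ge2$ such that the machine halts when started at $q$ with the values encoded by $n$.

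We add one variable $Z_q$ per instruction to the systems from Step 2. Its equation depends on the kind of $q$:

1. $Z_q=C_{\mathrm{all}}$, meaning that $Z_q$ has the same terms as $C_{\mathrm{all}}$.
2. $Z_q=W(C_{\mathrm{all}},\,p_j,\,Z_{q'})$.
3. $Z_q=W(C_{\mathrm{all}},\,\ell/p_j,\,Z_{q'})\ \cup\ W(C_{p_j},\,\ell,\,Z_{q''})$.

All multipliers exceed 1 and have numerator at most $\ell$. The number $\ell n/p_j$ is an integer exactly if counter $j$ is positive, and it then encodes the decremented values. The set $C_{p_j}$ represents exactly those $n$ for which counter $j$ is zero.

By Lemma 5(a) and induction on the length of the halting computation, $z_n\in Z_q$ for all $n\in N_q$. By Lemma 5(b) and induction on the iterates of the system, $Z_q\subseteq\bigcup_{n\in N_q}B_n(8\delta)$. Thus $Z_q$ represents $N_q$ with tolerance $8\delta$.

Let $Z_+$ and $Z_-$ be the variables of the initial instructions of the two machines. Let $h_\pm=e^{-t}F_\pm$ be their signals from Lemma 3. Apply Lemma 1 to $h_+$ and $h_-$ with type 1, and give the resulting actions $a_+$ and $a_-$ to a new state $s_0$. By Equation (2),

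$$G=c\,e^{-t}\,(I_1F_+-I_1F_-).$$

By Equation (4), the non-negative function $I_1F_\pm$ is positive exactly on $\mathrm{Up}(Z_\pm)$.

Consider a point with $x=1+2^{-k}$, that is $\xi=2^k$, and with $y\ge2$. Since $8\delta<1/2$, it lies in $\mathrm{Up}(Z_\pm)$ exactly if $Z_\pm$ represents a set that contains $2^k$. This holds exactly if $k\in U_\pm$. The sets $U_+$ and $U_-$ are disjoint, so $G$ has the claimed sign at this point. If $\xi$ is instead close to $2^k+1/2$, the point lies in neither shadow and $G=0$.

It remains to return to the coordinates $(t,b)$. For $b\ge2(\rho_0+\rho_1)$ and $1<x<2$, we have

$$y=\frac{b-\rho_0x}{\rho_1}\ge2\qquad\text{and}\qquad t=\frac b{\rho_1}+\Big(1-\frac{\rho_0}{\rho_1}\Big)x .$$

Thus $x=1+2^{-k}$ corresponds to $t=t_k$. ∎

## 7 Consequences

In both corollaries, $0\le\rho_0<\rho_1$ are arbitrary rationals and the battery level is fixed at $b_0:=2(\rho_0+\rho_1)$. All the times $t_k$ are then smaller than 4.

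**Corollary 1.** *There is an MDP with a state $s_0$ in which every optimal policy has infinitely many breakpoints in $[0,4]$ at battery level $b_0$. At this battery level, at least one of the two functions $Q^*(s_0,a_\pm)$ does not consist of finitely many real-analytic pieces. Moreover, for every $m$ there is an $\epsilon>0$ such that every policy that loses less than $\epsilon$ from every starting condition has at least $m$ breakpoints there.*

*Proof.* Let $U_+$ contain the even and $U_-$ the odd positive integers. The unique optimal action alternates along $t_1>t_2>\cdots$.

Suppose both functions had finitely many analytic pieces. Then $G(\cdot,b_0)$ would be analytic on an open interval that contains all but finitely many $t_k$. It vanishes on a subinterval, so it would vanish at these $t_k$, which is a contradiction.

For the last claim, take $\epsilon:=\min_{k\le m+1}|G(t_k,b_0)|$. ∎

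The alternation also matters for an agent with a single starting condition. Add an initial state whose only action has type 0 and leads to $s_0$, and start at $(t,b)=(4,b_0)$, that is, at $x=y=2$. The agent reaches $s_0$ on the line $y=2$, and $x$ has a positive density on $(0,2)$. By the proof of Theorem 1 and continuity, $G$ has alternating strict signs on infinitely many intervals of this line. Each interval is reached with positive probability.

**Corollary 2.** *There is a single MDP with a state $s_0$ for which the following statements hold at battery level $b_0$.*

*(a) Deciding whether $a_-$ is optimal in $s_0$, given a rational $t\in[0,4]$, is undecidable. It is complete for the complements of recursively enumerable sets.*

*(b) No algorithm returns an optimal action in $s_0$ for every rational $t\in[0,4]$, even if it may break ties arbitrarily.*

*(c) No computable function $g$ with positive rational values satisfies $|G(t_k,b_0)|\ge g(k)$ for all $k$ with $G(t_k,b_0)\ne0$.*

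*Proof.* Let $U_+$ and $U_-$ contain the indices of the programs that halt on empty input with output 0 and 1, respectively. It is classical that $U_+$ is a complete recursively enumerable set and that no decidable set contains $U_+$ and avoids $U_-$.

(a) The action $a_-$ is optimal at $t_k$ exactly if $k\notin U_+$. By Section 3, the rational times at which it is not optimal are recursively enumerable.

(b) The indices $k$ for which the algorithm returns $a_+$ at $t_k$ would form a decidable set that contains $U_+$ and avoids $U_-$.

(c) Computing $G(t_k,b_0)$ with error less than $g(k)/3$ would decide $U_+$. ∎

Marecki *et al.* bound the number of iterations after which the values are accurate to within $\epsilon$. Such bounds exist with two resources as well, by Section 3. Statement (c) shows that no computable choice of $\epsilon$ turns them into a guarantee that the selected action is optimal.

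The construction needs two different rates, since one rate reduces the problem to a single resource. It also needs cycles. Theorem 2 in the appendix shows that every iterate of value iteration, and hence every acyclic MDP, has finitely many decision regions when there are two rates. The finite structure is lost only in the limit.

## 8 Conclusions

CPH builds on the fact that exponential durations lead to policies with finitely many breakpoints. We showed that a second resource, consumed at two different rational rates, destroys this property of optimal policies. The optimal action in a single finite MDP can then encode the halting problem within bounded time and energy. An extension of CPH to several resources can therefore aim at finite iterates or at $\epsilon$-optimal policies, but not at exact optimal policies for all MDPs.

We leave three questions open. Our examples rely on exact cancellations, and we do not know whether infinitely many breakpoints can survive all small perturbations of the probabilities. We compare the values of two actions, which does not settle whether comparing an optimal value with a rational threshold is decidable. Finally, our beams require consumption along fixed directions, so the proof does not cover MDPs in which every action consumes independent random amounts of both resources.

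## Appendix

We use the following result of Speissegger [1999]. There is an o-minimal expansion of the real field in which every definable continuous function on an open interval has a definable antiderivative. In particular, the logarithm and the exponential function are definable. Below, "definable" refers to this structure, with real parameters allowed.

We also use three standard properties of o-minimal structures [van den Dries, 1998]. Definable functions of one variable have finitely many discontinuities. Definable sets admit finite cell decompositions. The sets in a definable family have a uniformly bounded finite number of connected components.

**Theorem 2.** *Consider an MDP as in Section 2, with two drain rates. For every $n$, state $s$ and action $a\in A(s)$, the set of points $(t,b)$ at which $a$ maximizes $Q^n(s,\cdot)$ has finitely many connected components. For each $b$, the corresponding times form finitely many intervals, whose number is bounded independently of $b$. If the MDP is acyclic, the same holds for $Q^*$.*

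*Proof.* Extend all functions by zero outside the domain $t,b\ge0$. Call a function $f$ on the $(x,y)$-plane **separable** if the plane has a finite partition into definable sets, on each of which $f$ is a finite sum $\sum_jf_j(x)g_j(y)$ with definable functions $f_j,g_j:\mathbb R\to\mathbb R$. Separable functions are definable. The indicator of the domain is separable. Linear combinations and maxima of separable functions are separable, by refining the partitions.

We show that $K_0f$ is separable if $f$ is bounded, separable and zero outside the domain. We have

$$K_0f(x,y)=e^{-x}\int_{-\infty}^xe^{x'}f(x',y)\,dx'.$$

Take a cell decomposition that refines the partition for $f$ and is compatible with the finitely many vertical lines on which some $f_j$ is discontinuous. We choose the cells to be graphs $\{x=\alpha(y),\ y\in J\}$ and bands $\{\alpha(y)<x<\beta(y),\ y\in J\}$. Here $J$ is a point or an open interval, and the boundaries of bands may be infinite.

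Each band lies over an open interval of $x$ on which its functions $f_j$ are continuous. On this interval, $e^xf_j(x)$ has a definable antiderivative $H_j$. The function

$$H(x,y):=\sum_jH_j(x)g_j(y)$$

has $x$-derivative $e^xf$ on the band. Since $f$ is bounded, $H$ has a finite limit at the left end of each horizontal section of the band, and also at the right end if that end is finite. These limits are definable functions of $y$.

Adding the contributions of the bands to the left, we see that the integral equals $H(x,y)$ plus a definable function of $y$ on each band. On each graph it equals a definable function of $y$. Hence $K_0f$ is separable. Exchanging $x$ and $y$ gives the same conclusion for $K_1$.

By induction, all functions $V^n(s)$ and $Q^n(s,a)$ are separable and thus definable. The set on which $a$ is a maximizer is therefore definable, and its sections at fixed $b$ form a definable family. This proves both finiteness claims. In an acyclic MDP, $Q^n=Q^*$ for all $n\ge|S|$. ∎
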